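\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dfc}{def}

\begin{document}

\title{A short derivation of the thresholds and clusters of random XORSAT}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the phase diagram of random
$p$-XORSAT, for every fixed $p\ge3$ and away from the two critical
densities. It covers the SAT/UNSAT threshold, the size of the core, and
the division of the solutions into clusters which lie at extensive
distance from each other and are internally connected by
polylogarithmic moves. Satisfiability follows from one cavity
inequality for the rank, with no pinning of variables and no second
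moment of the number of solutions. The core and the clusters follow
from a computation on a tree and one counting estimate.
\end{abstract}

\maketitle

\section{Introduction}

A random $p$-XORSAT formula is a system of about $\gamma N$ linear
equations modulo 2 in $N$ unknowns, with $p$ unknowns per equation. Its
solutions are the zero-energy states of the diluted $p$-spin model. For
$p\ge3$, M\'ezard, Ricci-Tersenghi and Zecchina \cite{MRZ} described its
two transitions in terms of the \emph{core}, the subsystem left after
repeatedly deleting equations that contain a variable occurring nowhere
else. At a density $\gamma_d$ the core appears and the solutions break
into exponentially many clusters. At $\gamma_c>\gamma_d$ the core
acquires more equations than variables, and the solutions disappear.

Complete proofs of this picture have been long. The value of $\gamma_c$
was established by second moment calculations on the core
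\cite{DM,DGMMPR,PS}, which lead to a delicate optimization. A later
proof \cite{ACGM} (see also \cite{CEGHR}) applies the
Aizenman--Sims--Starr scheme \cite{ASS} to a system perturbed by pinning
random variables, and takes the size of the core from the literature.
The simplest proof we know of \cite{CKKR} combines the pinning lemma, the
statistics of warning propagation, moment calculations over its fixed
points, and an interpolation argument. The size of the core \cite{MOLLOY}
and the clustering \cite{AM,IKKM} are separate theorems. In
Ref.~\cite{AM}, connectivity below $\gamma_d$, connectivity above
$\gamma_d$ and separation each need their own analysis.

Here we obtain the whole picture from two arguments. The first compares
systems with $n$ and $n+1$ variables. This comparison, and the function
$\Psi$ which it produces, are those of Ref.~\cite{ACGM}. The new point is
that no perturbation is needed. Call two variables equivalent if they
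agree in every solution of the homogeneous system. The expected number
of redundant equations is a convex function of the number of equations,
with slope at most one. We show that this leaves room, at most
densities, for only one extensive equivalence class, and nothing more is
needed to bound the effect of a new variable.

The second argument counts a variant of the `seaweeds' of
Ref.~\cite{MRZ}. As in Refs.~\cite{MOLLOY,AM,IKKM}, we first perform a
bounded number of rounds of deletion. A single estimate on seaweeds then
gives the size of the core, the connectivity of the clusters on both
sides of $\gamma_d$, and their separation. No result of the papers just
cited is assumed.

\section{Definition of the model and of the thresholds}
\label{sec:model}

Fix $p\ge3$ and $\gamma>0$, and let $M=\lfloor\gamma N\rfloor$. The
system is $Ax=y$ over $\F$, where $y\in\F^M$ is uniform and each of the
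$M$ rows of $A$ is the sum of $p$ uniform unit vectors of $\F^N$. All
choices are independent. We write w.h.p.\ for `with probability tending
to one as $N\to\infty$'. The usual model requires distinct indices in
each row. This event has probability tending to
$e^{-\gamma p(p-1)/2}>0$, so whatever we prove w.h.p.\ holds in that
model too.

The variables and the rows are the vertices and the hyperedges of a
hypergraph $\G$. An occurrence of a vertex in a hyperedge is a
\emph{socket}, and the degree of a vertex is its number of sockets. A
round of \emph{leaf removal} deletes all hyperedges containing a vertex
of degree one. Let $\G_T$ be the result of $T$ rounds. The core is
$\G_M$ without its isolated vertices. It has $N_c$ vertices and $M_c$
hyperedges.

Let $\alpha=\alpha(\gamma)$ be the largest root in $[0,1]$ of
$a=1-\exp(-p\gamma a^{p-1})$, and put
\begin{equation}
\lambda=p\gamma\alpha^{p-1},\qquad
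n_c=1-(1+\lambda)e^{-\lambda},\qquad
m_c=\frac{\lambda}{p}\,(1-e^{-\lambda}).
\end{equation}
The positive roots are the solutions of $g(a)=\gamma$, where
\begin{equation}
g(a)=\frac{-\log(1-a)}{p\,a^{p-1}}=\frac1p\sum_{k\ge1}\frac{a^{k-p+1}}{k}.
\end{equation}
The series shows that $g$ is strictly convex on $(0,1)$ and diverges at
both ends. Define $\gamma_d=\min g$. For $\gamma<\gamma_d$ we have
$\alpha=\lambda=0$. For $\gamma>\gamma_d$ there are two positive roots
and $g'(\alpha)>0$, which is equivalent to
\begin{equation}
\frac{(p-1)\lambda}{e^{\lambda}-1}<1.
\label{eq:stable}
\end{equation}

To locate the second threshold, consider
\begin{equation}
\Psi_\gamma(a)=p\gamma a^{p-1}-1+e^{-p\gamma a^{p-1}}-(p-1)\gamma a^p .
\end{equation}
We have $\Psi_\gamma(0)=0$, and
$\Psi_\gamma'(a)=p(p-1)\gamma a^{p-2}(1-e^{-p\gamma a^{p-1}}-a)$ has the
sign of $\gamma-g(a)$. So the maximum of $\Psi_\gamma$ on $[0,1]$ is
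attained at $0$ or at $\alpha$. Substitution gives
$\Psi_\gamma(\alpha)=m_c-n_c$. This is negative at $\gamma=\gamma_d$,
where $\Psi_\gamma$ is strictly decreasing. For $\gamma>\gamma_d$ its
derivative in $\gamma$ is $\alpha^p\ge\alpha(\gamma_d)^p>0$, because
$\Psi'_\gamma(\alpha)=0$. Hence $m_c-n_c$ passes from negative to
positive values at a unique point $\gamma_c>\gamma_d$, and
\begin{equation}
\Psi_\gamma(a)\le0\qquad\text{for all }a\in[0,1]\text{ and }\gamma\le\gamma_c .
\label{eq:psi}
\end{equation}
These are the thresholds of Ref.~\cite{MRZ}. For $p=3$ they are
$\gamma_d\simeq0.818469$ and $\gamma_c\simeq0.917935$.

\medskip\noindent\textbf{Theorem.}
{\itshape Fix $p\ge3$ and $\gamma>0$. There are constants $C,\eta>0$,
depending only on $p$ and $\gamma$, such that the following hold w.h.p.
\begin{enumerate}
\item[(i)] If $\gamma<\gamma_c$, the rows of $A$ are independent. For
every $y$, the system has $2^{N-M}$ solutions and the core has
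$2^{N_c-M_c}$.
\item[(ii)] If $\gamma<\gamma_d$, the core is empty. If
$\gamma>\gamma_d$, then $N_c=n_cN+o(N)$ and $M_c=m_cN+o(N)$, and for each
fixed $k\ge2$ the core has $Ne^{-\lambda}\lambda^k/k!+o(N)$ vertices of
degree $k$.
\item[(iii)] If $\gamma>\gamma_c$, every assignment violates at least
$\eta N$ equations.
\item[(iv)] If $\gamma<\gamma_c$ and $\gamma\ne\gamma_d$, the solutions
split into clusters which are cosets of one subspace $W$. Distinct
clusters are at Hamming distance at least $\eta N$. The space $W$ has a
basis of vectors of weight at most $(\log N)^C$, so each cluster is
connected by moves of that size. For each fixed $\varepsilon>0$, all but
$\varepsilon N$ of these vectors have weight bounded by a constant
depending on $p,\gamma,\varepsilon$. For $\gamma<\gamma_d$ there is one
cluster. For $\gamma_d<\gamma<\gamma_c$ the number of clusters is
\[
2^{N_c-M_c-O(\log^2N)}=e^{N\Sigma+o(N)},\qquad \Sigma=(n_c-m_c)\log2>0 .
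\]
\end{enumerate}}

Part (iv) is clustering as defined in Ref.~\cite{MRZ}: steps of size
$o(N)$ inside a cluster, and extensive distances between clusters. That
paper also asserts that all moves can be taken of bounded size, and that
clusters correspond exactly to core solutions. Read literally these two
assertions fail, because of large isolated stars and of short cycles in
the core \cite{AM}. This is the reason for the exceptional basis vectors
and the error term in (iv).

\section{The satisfiable phase from a cavity inequality}
\label{sec:cavity}

In this section we prove (i). The core plays no role. For a matrix $B$,
let $\dfc B$ be its number of rows minus its rank. Appending a row raises
$\dfc B$ by one if the row lies in the row space, and otherwise leaves
it unchanged. Let $A_{n,\mu}$ have $n$ columns and a Poisson number of
random rows, with mean $\mu$, and put $D_n(\mu)=\E\dfc A_{n,\mu}$.

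\subsection{Adding an equation}

Fix a matrix $B$ with $n$ columns. Let $\xi$ be the image of a uniform
unit vector in the quotient of $\F^n$ by the row space of $B$. The image
of a random row is a sum of $p$ independent copies of $\xi$. Call its
law $\nu$, and set
\begin{equation}
q(B)=\nu(0),\qquad r(B)=\sum_{w\ne0}\nu(w)^2 .
\end{equation}
A random row raises $\dfc B$ by $q(B)$ on average. A row with image
$w\neq0$ identifies $w$ with $0$ and raises $q$ by $\nu(w)$, so a random
row raises $q(B)$ by $r(B)$ on average. Differentiating the Poisson
weights gives $D_n'(\mu)=\E\,q(A_{n,\mu})$ and
$D_n''(\mu)=\E\,r(A_{n,\mu})$. Thus $D_n$ is convex and, since
$0\le q\le1$,
\begin{equation}
\int_0^\infty\E\,r(A_{n,\mu})\,d\mu\le1 .
\label{eq:budget}
\end{equation}

When $r$ is small, $\xi$ has at most one likely value. Precisely, let $u$
be a most likely value, let $a=\Prob(\xi=u)$, and put $b=r(B)^{1/(2p)}$.
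Then
\begin{equation}
\Prob(\xi=w)\le b\quad\text{for all }w\ne u,
\qquad\text{and}\qquad a^p\le q(B)+b .
\label{eq:oneclass}
\end{equation}
Indeed, the elements $pu$ and $(p-1)u+w$ are distinct, and each has
$\nu$-mass at least $\Prob(\xi=w)^p$. One of them is nonzero, so
$\Prob(\xi=w)^{2p}\le r$. Also $a^p\le\nu(pu)$, which equals $q$ if
$pu=0$ and is at most $\sqrt r\le b$ otherwise.

\subsection{Adding a variable}

Let $\gamma\le\gamma_c$. Implicit constants in this subsection depend
only on $p$. Form $B^+$ from $B$ by adding a new variable and $k$ new
rows, where $k$ is Poisson with mean $p\gamma$. Each new row contains the
new variable and $p-1$ independent uniform old ones. We claim that
\begin{equation}
\E\dfc B^+\le\dfc B+(p-1)\gamma\,q(B)+O(b).
\label{eq:cavity}
\end{equation}

Call a new row \emph{pure} if all its old variables have image $u$, and
append the pure rows first. Their number is Poisson with mean
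$\ell=p\gamma a^{p-1}$. The first of them is not redundant, since it
contains the new variable. By Eqs.~(\ref{eq:psi}) and
(\ref{eq:oneclass}), their mean contribution to $\dfc B^+$ is therefore
at most
\begin{equation}
\ell-1+e^{-\ell}\le(p-1)\gamma a^p\le(p-1)\gamma\,\big(q(B)+b\big).
\end{equation}

A row which is not pure contributes only if the image of its old part
lies in the span of the images of the other $k-1$ old parts. Condition on
$k$, pick one of the $(p-1)k$ old entries, and fix all the others. The
span condition for the row of this entry confines the image of the entry
to at most $2^{k-1}$ values. By Eq.~(\ref{eq:oneclass}), the probability
that it takes one of them and differs from $u$ is at most $2^{k-1}b$.
These rows thus contribute at most $(p-1)\,b\,\E[k2^{k-1}]=O(b)$ on
average, which proves Eq.~(\ref{eq:cavity}).

Now sort the rows of $A_{n+1,\gamma(n+1)}$, for $n\ge p$, according to
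whether the index $n+1$ is drawn zero times, once, or more often. The
three counts are independent Poisson variables. Up to $O(1/n)$, their
means are $\mu_n=\gamma(n+1-p)$, $p\gamma$ and $0$. A row changes $\dfc$
by at most one, so $D_{n+1}(\gamma(n+1))=\E\dfc B^++O(1/n)$ with
$B=A_{n,\mu_n}$. On the other hand, convexity gives
$D_n(\gamma n)\ge D_n(\mu_n)+(p-1)\gamma D_n'(\mu_n)$. Averaging
Eq.~(\ref{eq:cavity}) over $B$, we obtain
\begin{equation}
D_{n+1}(\gamma(n+1))\le D_n(\gamma n)
+O\Big(\E\big[r(A_{n,\mu_n})^{1/(2p)}\big]+\frac1n\Big).
\end{equation}
Integrate over $0\le\gamma\le\gamma_c$. By Eq.~(\ref{eq:budget}),
$\int\E\,r(A_{n,\mu_n})\,d\gamma\le1/(n+1-p)$, so by Jensen's inequality
the error term integrates to $O(n^{-1/(2p)})$. Summing over $p\le n<N$
gives $\int_0^{\gamma_c}D_N(\gamma N)\,d\gamma=o(N)$. As $D_N$ is
nonnegative and increasing,
\begin{equation}
D_N(\gamma N)=o(N)\qquad\text{for every }\gamma<\gamma_c .
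\label{eq:almost}
\end{equation}

\subsection{Absence of hyperloops}
\label{sec:loops}

A \emph{hyperloop} is a nonempty set of rows with zero sum. We exclude
hyperloops in two steps, following the passage from bit errors to block
errors that is familiar in coding theory \cite{RU}.

First, few rows belong to hyperloops. Let $q_j$ be the probability that a
random row lies in the span of $j$ independent random rows. It is
nondecreasing in $j$. For $\gamma<\gamma'<\gamma_c$, each row of
$A_{N,\gamma'N}$ after the $M$th is redundant with probability at least
$q_{M-1}$, so $D_N(\gamma'N)\ge(\gamma'-\gamma)N\,q_{M-1}$. By
Eq.~(\ref{eq:almost}), $q_{M-1}\to0$. A row belongs to a hyperloop
exactly when it lies in the span of the other rows. The expected number
of such rows in $A$ is therefore $Mq_{M-1}=o(N)$.

Second, for every $\gamma$ there is $\delta_0>0$ such that w.h.p.\
\emph{every nonempty set of at most $\delta_0N$ hyperedges covers some
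vertex exactly once}. Indeed, if $s$ hyperedges fail to do so, at least
half of their $ps$ entries repeat an earlier entry. For $ps\le N$, the
expected number of such sets is at most
\begin{equation}
\binom Ms\,2^{ps}\Big(\frac{ps}{N}\Big)^{ps/2}\le\Big(\frac{C_0s}{N}\Big)^{s/2},
\end{equation}
where $C_0=C_0(p,\gamma)$ and we used $p\ge3$. For small $\delta_0$, the
sum over $1\le s\le\delta_0N$ tends to zero.

So w.h.p.\ any hyperloop has more than $\delta_0N$ rows, while by
Markov's inequality fewer than $\delta_0N$ rows belong to hyperloops.
There is then no hyperloop, and (i) is proved.

\section{Derivation of the core and of the clusters}
\label{sec:core}

From now on $\gamma\ne\gamma_d$. We proceed as follows: (A) we compute
the degrees after a bounded number of rounds of leaf removal; (B) we
state the estimate on seaweeds; (C) we deduce the size of the core; (D)
we treat $\gamma>\gamma_c$; (E) we construct the clusters. Put
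$\Delta=\log N$. W.h.p.\ all degrees are at most $\Delta$, since a given
degree is at least $k$ with probability at most $(p\gamma)^k/k!$.

\subsection{Finitely many rounds of leaf removal}

We use the elementary fact that the neighbourhoods of fixed radius of two
given vertices of $\G$ converge in law to those of the roots of two
independent trees. In these trees each vertex has a Poisson number of
child hyperedges, with mean $p\gamma$, and each hyperedge has $p-1$ child
vertices.

Run leaf removal on such a tree, never treating the root as a leaf, and
let $X_t$ be the degree of the root after $t$ rounds. A hyperedge at the
root survives $t+1$ rounds exactly when each of its $p-1$ children, as
the root of its own subtree, keeps a hyperedge for $t$ rounds. Hyperedges
at the root behave independently. So $X_{t+1}$ is a thinning of $X_t$,
and $X_t$ is Poisson with mean $\lambda_t$, where
\begin{equation}
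\lambda_0=p\gamma,\qquad\lambda_{t+1}=p\gamma\,(1-e^{-\lambda_t})^{p-1}.
\label{eq:rec}
\end{equation}
The sequence $\lambda_t$ decreases to the largest fixed point, which is
$\lambda$. The special treatment of the root has no effect until its
degree falls below two. Hence, under ordinary leaf removal, its degree
after $T\ge1$ rounds is $Y_T=X_T\one\{X_{T-1}\ge2\}$.

Writing $d_v$ for the degrees in $\G_T$, we get for fixed $T$
\begin{equation}
\frac1N\sum_vf(d_v)\longrightarrow\E f(Y_T)\qquad\text{in probability.}
\label{eq:lln}
\end{equation}
For bounded $f$ this follows from Chebyshev's inequality. It extends by
truncation to $f$ of at most exponential growth, because the binomial
degrees of $\G$ have bounded exponential moments. Removing the event
$X_T=X_{T-1}=1$ from a Poisson average gives
\begin{equation}
\E\big[Y_Tz^{Y_T-1}\big]=\lambda_T\big(e^{\lambda_T(z-1)}-e^{-\lambda_{T-1}}\big).
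\label{eq:gf}
\end{equation}
In particular $\E Y_T\to pm_c$ as $T\to\infty$. Note also that
$\Prob(Y_T=1)\le\Prob(X_T<X_{T-1})\le\lambda_{T-1}-\lambda_T$.

Finally, \emph{given its degrees, $\G_T$ is a uniform partition of its
sockets into groups of $p$}. To see this, permute the entries of the
surviving hyperedges arbitrarily among their positions. A vertex occurring
in these hyperedges had degree at least two at the start of each of the
$T$ rounds. By induction on the rounds, the permutation changes neither
the degrees nor the set of deleted hyperedges. All arrangements are thus
equally likely. Taking $T=M$ shows that the same holds for the core.

\subsection{Seaweeds}

A \emph{seaweed} is a run of the following procedure. Initially one
socket is \emph{open}. At each step we take the first open socket, in
some fixed order, and \emph{expose} its hyperedge. Exposed sockets are
never open afterwards. We then choose one of the other $p-1$ sockets of
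this hyperedge, and open all unexposed sockets of its vertex. The run
ends when no socket is open. A seaweed is specified by its starting
socket and its choices. Its \emph{size} is the number of steps.

Consider a uniform partition of $L=\sum_vd_v$ sockets into groups of $p$,
where all degrees are at most $\Delta$ and $N_1$ of them equal one.
Suppose that, for some $z>0$ and $\theta<1$,
\begin{equation}
\frac{p-1}{L}\sum_vd_v\,z^{d_v-2}\le\theta .
\label{eq:cond}
\end{equation}
We prove in the Appendix that there are $\delta,C_1>0$ and $\theta_1<1$,
depending only on $p,z,\theta$, such that
\begin{equation}
\E\,\#\{\text{seaweeds of size }t\}\le C_1(N_1+\Delta+t)\,\theta_1^{\,t}
\qquad\text{whenever }t,\Delta\le\delta L .
\label{eq:seaweed}
\end{equation}
Call a seaweed \emph{short} if its size is at most $\delta L$. When $L$
is of order $N$, summing over $t$ has two consequences. \emph{The
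expected number of short seaweeds is at most $C_2(N_1+\Delta)$}, with
$C_2=C_2(p,z,\theta)$, and \emph{w.h.p.\ every short seaweed has size
less than $\log^2N$}.

Let us check the hypothesis for $\G_T$. By Eqs.~(\ref{eq:lln}) and
(\ref{eq:gf}), $L/N$ has a positive limit, and the left side of
Eq.~(\ref{eq:cond}) converges to
\begin{equation}
\frac{p-1}{z}\,\frac{e^{\lambda_T(z-1)}-e^{-\lambda_{T-1}}}{1-e^{-\lambda_{T-1}}}
\quad\xrightarrow[T\to\infty]{}\quad\kappa(z)=
\begin{cases}
\dfrac{p-1}{z}&\text{if }\gamma<\gamma_d,\\[2ex]
\dfrac{p-1}{z}\,\dfrac{e^{\lambda z}-1}{e^\lambda-1}&\text{if }\gamma>\gamma_d.
\end{cases}
\end{equation}
In the first case we used $\lambda_T/\lambda_{T-1}\to0$, which follows
from Eq.~(\ref{eq:rec}). We get $\kappa(z)<1$ by taking $z=p$ in the
first case and, by Eq.~(\ref{eq:stable}), a small $z<1$ in the second.
Fix this $z$ and some $\theta\in(\kappa(z),1)$. For every large fixed
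$T$, the degrees of $\G_T$ then satisfy Eq.~(\ref{eq:cond}) w.h.p., and
we can apply Eq.~(\ref{eq:seaweed}) conditionally on them.

\subsection{Size of the core}
\label{sec:size}

Give each hyperedge $h$ outside the core a \emph{pivot} $v(h)$, one of
its vertices which had degree one when $h$ was deleted. Pivots are
distinct and lie outside the core. Write $h'\prec h$ if $h'\ne h$ and
$h'$ contains $v(h)$. Such an $h'$ was deleted in an earlier round than
$h$, so we can define the \emph{cone} of $h$ recursively by
\begin{equation}
K(h)=\{h\}\cup\bigcup_{h'\prec h}K(h').
\end{equation}
Fix a large $T$ and let $s(h)=|K(h)\cap\G_T|$. This is zero if
$h\notin\G_T$.

If $h$ is in $\G_T$ but not in the core, some seaweed of $\G_T$ starts in
$h$ and has size $s(h)$. Start at a socket of $h$ not belonging to
$v(h)$, and always choose the pivot of the hyperedge just exposed. This
choice is allowed at the later steps too. Each open socket then belongs
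to the pivot of a hyperedge already exposed, and so not to the pivot of
the new one. The run exposes exactly $K(h)\cap\G_T$.

Hence w.h.p.\ no $s(h)$ lies in $[\log^2N,\delta L]$. But
$s(h)\le1+\sum_{h'\prec h}s(h')$, and $1+\Delta\log^2N\le\delta L$ for
large $N$. By induction on the round of deletion, $s(h)<\log^2N$ for all
$h$ outside the core. A hyperedge deleted in the first $T$ rounds has a
cone of size at most $\Delta^{T-1}$, and each $h$ has at most $\Delta-1$
predecessors $h'\prec h$. Therefore w.h.p.
\begin{equation}
|K(h)|\le\Delta^T\log^2N\qquad\text{for all $h$ outside the core.}
\label{eq:cone}
\end{equation}

Let $R_T$ count the hyperedges of $\G_T$ outside the core. We have just
seen that w.h.p.\ a short seaweed starts in each of them. By
Eq.~(\ref{eq:lln}), $N_1/N$ tends to $\Prob(Y_T=1)$, so Markov's
inequality gives, for every $\varepsilon>0$,
\begin{equation}
\limsup_{N\to\infty}\Prob(R_T>\varepsilon N)\le
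\frac{C_2(\lambda_{T-1}-\lambda_T)}{\varepsilon}
\quad\xrightarrow[T\to\infty]{}\quad0 .
\end{equation}
The core differs from $\G_T$ in $R_T$ hyperedges and in at most $pR_T$
degrees. Letting $T\to\infty$, we conclude that $M_c/N\to m_c$ in
probability. Likewise Eq.~(\ref{eq:lln}) holds for the core degrees and
bounded $f$, with $Y_T$ replaced by $X\one\{X\ge2\}$, where $X$ is
Poisson with mean $\lambda$. For $\gamma<\gamma_d$ we have $M_c=o(N)$,
and the second step of Sec.~\ref{sec:loops} shows that the core is empty
w.h.p. This proves (ii).

\subsection{The unsatisfiable phase}

Let $\gamma>\gamma_c$ and $\sigma=(m_c-n_c)/2>0$. W.h.p.\ the rank of $A$
is at most $N_c+M-M_c\le M-\sigma N$. Given such an $A$, the probability
that $y$ lies within distance $\eta N$ of the image of $A$ is at most
$2^{-\sigma N}\sum_{j\le\eta N}\binom Mj$. This tends to zero for small
$\eta$, which proves (iii).

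\subsection{Clusters of solutions}

Let $\gamma<\gamma_c$. By (i) the solutions form a translate of $\ker A$,
so we may take $y=0$. We first prove separation and then connectivity.

Suppose $\gamma>\gamma_d$. The function $d\mapsto dz^{d-2}$ is bounded,
because $z<1$. By Sec.~\ref{sec:size}, the left side of
Eq.~(\ref{eq:cond}) for the core therefore tends to $\kappa(z)<\theta$.
So Eq.~(\ref{eq:seaweed}) applies to the core itself, with $L=pM_c$ and
$N_1=0$. Let $Z$ be the set of vertices owning the starting socket of a
short seaweed of the core. By Markov's inequality, $|Z|\le\log^2N$ w.h.p.
For $\gamma<\gamma_d$ put $Z=\emptyset$. In both cases define
\begin{equation}
W=\{x\in\ker A:\ x_v=0\text{ for every core vertex }v\notin Z\}.
\end{equation}
Below $\gamma_d$ the core is empty and $W=\ker A$.

Take $x\in\ker A\setminus W$, and let $S$ be the set of core vertices
with $x_v=1$. Every hyperedge of the core has an even number of sockets
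in $S$. We can thus start a seaweed at a vertex of $S\setminus Z$ and
always choose a socket in $S$. This seaweed is not short, and each of its
steps uses up a socket of $S$. With $d_v$ now the core degrees,
\begin{equation}
\delta pM_c<\sum_{v\in S}d_v\le\Big(|S|\sum_vd_v^2\Big)^{1/2}.
\end{equation}
The core lies in $\G_1$, so Eq.~(\ref{eq:lln}) gives $\sum_vd_v^2=O(N)$
w.h.p. Hence $|S|\ge\eta N$ for a constant $\eta>0$, and distinct cosets
of $W$ in $\ker A$ are at distance at least $\eta N$.

For connectivity we use back-substitution, as in Refs.~\cite{AM,IKKM}.
Write $\one_v$ and $\one_h$ for unit vectors. For $h$ outside the core
define $x^h$ recursively, and then a linear map $\Pi$, by
\begin{equation}
x^h=\one_{v(h)}+\sum_{h'\prec h}A_{h',v(h)}\,x^{h'},\qquad
\Pi x=x+\sum_{h\notin\text{core}}(Ax)_h\,x^h .
\end{equation}
By induction $Ax^h=\one_h$, and $x^h$ is supported on the pivots of
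$K(h)$. The map $\Pi$ leaves the core variables unchanged and fixes every
element of $\ker A$. It sends every $x$ satisfying the core equations
into $\ker A$.

Any $x\in W$ is the sum of a core solution supported in $Z$ and of unit
vectors outside the core. Applying $\Pi$ shows that $W$ is spanned by the
vectors $\Pi\one_v$ with $v$ outside the core, together with at most
$|Z|$ vectors $\Pi x'$ with $x'$ a core solution supported in $Z$. By
Eq.~(\ref{eq:cone}), $\Pi\one_v$ has weight at most
$1+\Delta^{T+1}\log^2N$ for every vertex $v$. All these generators thus
have weight at most $(\log N)^{T+6}$, and we extract a basis from them.

Most generators are much lighter. Given $\varepsilon>0$, part (ii) and
Eq.~(\ref{eq:lln}) provide a $T'$ such that w.h.p.\ all but
$\varepsilon N/3$ of the vertices outside the core are isolated in
$\G_{T'}$. For such a vertex $v$, the vector $\Pi\one_v$ is supported
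within distance $T'$ of $v$. By the convergence to trees, w.h.p.\ all but
$\varepsilon N/3$ of the balls of radius $T'$ have size below a constant
depending only on $p,\gamma,\varepsilon$.

It remains to count the clusters. The map $\Pi$ shows that restriction to
the core sends $\ker A$ onto the space of core solutions, which has
dimension $N_c-M_c$ by (i). The space $W$ is the preimage of a subspace
of dimension at most $|Z|$. Therefore
\begin{equation}
N_c-M_c-\log^2N\le\dim(\ker A/W)\le N_c-M_c ,
\end{equation}
which together with (ii) completes the proof of (iv).

\section{Conclusion and discussion}

For $p\ge3$ and away from the critical densities, the phase diagram of
Ref.~\cite{MRZ} rests on two properties of the fixed point $\alpha$. The
global inequality (\ref{eq:psi}) says that a new variable creates no more
redundancy than $(p-1)\gamma$ new equations do, and this gives
satisfiability up to $\gamma_c$. We never had to determine the size $a$
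of the largest class of variables, to show that it concentrates, or to
show that it solves a cavity equation. The local inequality
(\ref{eq:stable}) makes seaweeds of intermediate size unlikely. Before
leaf removal has ended this bounds the cones, and on the core it
separates the solutions.

Some finer results need more than these arguments. They include the
critical window at $\gamma_c$ \cite{PS} and the improvement of the move
size from $(\log N)^C$ to $O(\log N)$ \cite{AM}.

\appendix
\section{Counting seaweeds}

Here we prove Eq.~(\ref{eq:seaweed}). We reveal the partition one
hyperedge at a time, as is usual for random graphs with given degrees
\cite{MR}. Implicit constants depend only on $p$ and $z$, and we take
$\delta\le1/(2p)$.

Pick the starting socket and all the choices uniformly at random. The
expected number of seaweeds of size $t$ is then
\begin{equation}
L\,(p-1)^t\;\Prob(\text{the run ends at step }t).
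\label{eq:count}
\end{equation}
Let $U_j$ be the number of open sockets after $j$ steps, so that
$U_0=1$. Let $\mathcal E_j$ be the event that $1\le U_i\le pt$ for all
$i\le j$. A step lowers $U$ by at most $p$. A run ending at step $t$ must
therefore satisfy $\mathcal E_{t-1}$ and $U_{t-1}\le p$.

Condition on the first $j<t$ steps and assume $\mathcal E_j$. Let $d'_v$
be the number of unexposed sockets of $v$. It differs from $d_v$ for at
most $pt$ vertices. The function $d\mapsto dz^{d-2}$ is increasing if
$z\ge1$ and bounded if $z<1$, so in both cases
\begin{equation}
(p-1)\sum_vd'_v\,z^{d'_v-2}\le\theta L+O(t).
\label{eq:residual}
\end{equation}
The $p-1$ partners of the current socket form a uniform subset of the
other unexposed sockets. The chosen socket is thus uniform among these
unexposed sockets, and its vertex $w$ equals a given $v$ with probability
at most $d'_v/(L-pt)$.

Call the step \emph{irregular} if one of the partners is open, or if two
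sockets of the new hyperedge belong to the same vertex. This has
probability $O((t+\Delta)/L)$. Every step satisfies
\begin{equation}
-p\le U_{j+1}-U_j\le d'_w-2 ,
\end{equation}
since it closes at least one socket and opens at most $d'_w-1$. In a
regular step the upper bound is attained, because no socket of $w$ was
open. This is clear at the first step, and afterwards each vertex has
either all or none of its unexposed sockets open. Whether $z\ge1$ or
$z<1$, it follows that
\begin{equation}
z^{U_{j+1}-U_j}\le z^{d'_w-2}+z^{-p}\,\one\{\text{irregular}\}.
\end{equation}
Put $\theta_1=(1+\theta)/2$. By Eq.~(\ref{eq:residual}), for small
$\delta$ and $t,\Delta\le\delta L$,
\begin{equation}
(p-1)\,\E\big[z^{U_{j+1}-U_j}\mid\text{first $j$ steps}\big]
\le\frac{\theta L+O(t)}{L-pt}+O\Big(\frac{t+\Delta}{L}\Big)\le\theta_1 .
\end{equation}
Iteration gives
$(p-1)^{t-1}\,\E[z^{U_{t-1}};\mathcal E_{t-1}]\le z\,\theta_1^{\,t-1}$.
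Since $z^{U}\ge\min(1,z^p)$ for $0\le U\le p$, we get
\begin{equation}
(p-1)^{t-1}\,\Prob(\mathcal E_{t-1},\ U_{t-1}\le p)=O(\theta_1^{\,t-1}).
\label{eq:before}
\end{equation}

Finally, the last step must lower $U$, so it is irregular or has
$d'_w=1$. At most $N_1+pt$ vertices have $d'_v=1$. Given the earlier
steps, the last step therefore has the required form with probability
$O((N_1+\Delta+t)/L)$. Combining this with Eqs.~(\ref{eq:count}) and
(\ref{eq:before}) proves Eq.~(\ref{eq:seaweed}).

\end{document}
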